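# Evaluating the Weight-localized Predictive Recursion Likelihood: A Subquadratic Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight-localized predictive recursion (PRx) is tuned through a likelihood score, the PRMLx, whose direct evaluation takes time quadratic in the sample size $n$. We show that, for a Gaussian kernel mixed over a grid of $K$ points, the cost is governed by the decay exponent $\gamma\in(1/2,1]$ of the weights. With a fixed number of covariates, and outcomes and grid of polylogarithmic range, the score can be evaluated in time $O(Kn^{2-\gamma+\kappa})$ for every $\kappa>0$. The guarantee is that of the direct method in finite precision: each update may carry a polynomially small relative error. For the default $\gamma=2/3$ the exponent is $4/3$. Under the strong exponential time hypothesis, the exponent $2-\gamma$ cannot be lowered, even with one covariate, eight grid points and an additive error of one in the log score. For $\gamma<1$ and outcomes of polynomial size, maximizing the score over a single bandwidth is NP-hard. Both lower bounds concern worst-case data.

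## 1 Introduction

Predictive recursion (PR; Newton, 2002; Tokdar et al., 2009) estimates a mixing distribution in one pass through the data. The same pass produces the successive predictive densities, whose product serves as a marginal likelihood for the unmixed parameters (Martin and Tokdar, 2011). Estimation and scoring therefore both take linear time.

Lin and Tokdar (2026a) extend PR to density regression by letting the weights depend on a target covariate value. Their algorithm, PRx, is still linear for one target. Its likelihood score, the PRMLx, needs a separate recursion at every observed covariate and so costs order $n^2$ updates. The score is used to choose bandwidths, estimate kernel parameters and form Bayes factors, and it also tunes the testing procedure of Lin and Tokdar (2026b). Lin and Tokdar (2026a) suggest subsampling as a remedy. They leave open whether a principled fast method exists, perhaps of nearest-neighbor type.

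For ordinary kernel smoothers such methods are well established. The fast Gauss transform evaluates $n$ Gaussian sums in nearly linear time in fixed dimension (Greengard and Strain, 1991), and tree methods accelerate bandwidth selection for conditional densities (Holmes et al., 2007). Lower bounds for Gaussian kernel computations need a dimension that grows with $n$ (Backurs et al., 2017; Alman et al., 2020). These results do not settle the question for PRx, which composes $n$ nonlinear maps where a smoother adds $n$ numbers.

We determine the exponent for a Gaussian kernel on a finite grid, in fixed dimension and with outcomes and grid of polylogarithmic range. A mass in the recursion can rise abruptly but can only fall slowly. As a result, each run splits into about $n^{1-\gamma}$ stretches over which little changes, and each stretch can be crossed using a precomputed summary. This gives an algorithm with exponent arbitrarily close to $2-\gamma$, with a backward-error guarantee (Section 3).

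Conversely, suitably chosen outcomes make the recursion execute about $n^{1-\gamma}$ arithmetic instructions (Section 4). Under the strong exponential time hypothesis, the exponent $2-\gamma$ is therefore optimal in the worst case, already for one covariate. With larger outcomes and $\gamma<1$, the same construction shows that bandwidth maximization is NP-hard (Section 5).

Several tools are borrowed. The spatial expansion follows Greengard and Strain (1991), and the summaries are iterated sums in the manner of Chen (1957) and Diehl et al. (2020). Splitting the variables of a formula follows Williams (2005), and storing bits in a Cantor set follows Siegelmann and Sontag (1995). Other learning rules are known to simulate computation, including online gradient descent (Chatziafratis et al., 2019) and replicator dynamics (Andrade et al., 2023). In our construction the model is fixed, the weights are those of PRx, and only the data are chosen.

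## 2 The PRx Algorithm and Its Likelihood

Let $\phi$ be the standard normal density. We measure outcomes in units of the kernel's standard deviation and mix over a grid $\theta_0<\dots<\theta_q$ of $K=q+1$ points. For a positive probability vector $f$, put
$$m_f(y)=\sum_k f_k\,\phi(y-\theta_k),\qquad r_k(y,f)=\frac{\phi(y-\theta_k)}{m_f(y)}.$$
The update with weight $v$ and outcome $y$ is
$$\mathcal P_{v,y}(f)_k=f_k\{1-v+v\,r_k(y,f)\}.$$

Given data $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ and bandwidths $b_j\ge0$, the weights at a target $x$ are
$$\beta_i(x)=e^{-\sum_jb_j(x_j-x_{ij})^2},\qquad S_i(x)=\sum_{l\le i}\beta_l(x),\qquad v_i(x)=\frac{\beta_i(x)}{\{1+S_i(x)\}^{\gamma}}.$$
Throughout, $\gamma\in(1/2,1]$ is a fixed rational number. Lin and Tokdar (2026a) use $\gamma=2/3$. We have
$$v_i(x)\le2^{-\gamma}<\tfrac34,\qquad \sum_{i\le n}v_i(x)\le W_n:=\int_0^n(1+z)^{-\gamma}dz.\tag{1}$$
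Here $W_n\asymp n^{1-\gamma}$ for $\gamma<1$, and $W_n\asymp\log n$ for $\gamma=1$.

PRx starts from the uniform vector $f^{(0)}$ and sets $f^{(i)}(x)=\mathcal P_{v_i(x),y_i}(f^{(i-1)}(x))$. The PRMLx is defined by
$$\log L_n=\sum_{i=1}^n\log m_{f^{(i-1)}(x_i)}(y_i).\tag{2}$$

Any implementation rounds its iterates. Call a sequence of positive probability vectors an *$\varepsilon$-run at $x$* if it starts at the uniform vector and
$$\|\log f^{(i)}-\log\mathcal P_{v_i(x),y_i}(f^{(i-1)})\|_\infty\le\varepsilon\quad\text{for all }i.$$
An *$\varepsilon$-score* is a value of (2) in which the $i$th term comes from some $\varepsilon$-run at $x_i$. This is what the direct method computes in finite precision. The exact value $\log L_n$ is an $\varepsilon$-score for every $\varepsilon$.

An update is 2-Lipschitz in $\log f$, so an $\varepsilon$-run stays within $2^n\varepsilon$ of the exact run. For outcomes and grid of polynomial size, $\log L_n$ itself can thus be approximated in polynomial time. All running times below refer to a random access machine and include the cost of arithmetic.

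## 3 Methodology

We make the following assumptions, and write polylog for a fixed power of $\log n$.

1. The dimension $p$ and a constant $a\ge1$ are fixed.
2. $K\le n^a$, and all $|y_i|$ and $|\theta_k|$ are at most $R=(\log n)^a$.
3. Every input number is a rational with at most $(\log n)^a$ bits.

No assumption is made on how the data were generated. Let $\varepsilon=n^{-a}$, and define the *activity* of step $i$ of a run as
$$\lambda_i=v_i(x)\max_kr_k(y_i,f^{(i-1)}).$$
Although $r_k$ can be as large as $e^{2R^2}$, few steps can be very active.

**Lemma 1.** *Along every $\varepsilon$-run, $\sum_i\min(1,\lambda_i)=O\{R^2(W_n+\log K+1)\}$.*

*Proof.* We have $1-v+vr\ge(1-v)(1+vr)$, and $-\log(1-v)\le4v$ by (1). Since $f_k$ starts at $1/K$ and ends at most at 1, summing its log increments gives
$$\sum_i\log\{1+v_i(x)r_k(y_i,f^{(i-1)})\}\le\log K+4W_n+1.$$
The function $\log\phi(y-\theta)$ is $2R$-Lipschitz in $\theta$. Choose $O(R^2)$ grid points such that every grid point is within $1/R$ of one of them. Then $\max_kr_k$ is at most $e^2$ times the maximum over the chosen points. Sum the display over those points and use $\min(1,t)\le2\log(1+t)$. ∎

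We next localize in the covariate. Rescale coordinate $j$ by $\sqrt{b_j}$, so that $\beta_i(x)=e^{-\|x-x_i\|^2}$. Put
$$\Delta=1+\{2R^2+(a+2)\log n\}^{1/2},\qquad \varrho=1/(20p\Delta),$$
and divide $\mathbb R^p$ into cubes of side $\varrho$, called cells. The *reduced data* of a cell are the observations within distance $\Delta$ of its center $x_c$, in their original order. Each observation belongs to the reduced data of polylog cells.

For $x$ in the cell, an omitted observation has $\beta_i(x)\le e^{-2R^2}n^{-a-2}$. Skipping its update costs $O(n^{-a-2})$ in $\log f$. Removing all omitted observations from the sums $S_i$ changes each $\log v_i$ by $O(n^{-a-1})$. The derivative of $\log(1-v+vr)$ with respect to $\log v$ lies in $[-3,1]$. Hence, for large $n$, an $\varepsilon/2$-run on the reduced data extends to an $\varepsilon$-run on the full data. From now on, weights refer to the reduced data.

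On the complex polydisc $\|x-x_c\|_\infty\le\varrho$, the exponent in $\beta_i$ changes by at most $1/8$. Thus $\beta_i$ and $1+S_i$ are within relative error $1/7$ of their values at $x_c$. It follows that $v_i$ is holomorphic there, with
$$\tfrac12v_i(x_c)\le|v_i(x)|\le2v_i(x_c).\tag{3}$$

Divide $[-R,R]$ into bins of length at most $1/(8R)$, using $O(R^2)$ bins. Let $\bar y_i$ be the midpoint of the bin containing $y_i$, and put $t_i=8R(y_i-\bar y_i)$, so that $|t_i|\le1/2$. For a block $I$ of consecutive observations and a state $f$, define
$$\bar r_i=\max_kr_k(\bar y_i,f)\ge1,\qquad A(I,f)=\sum_{i\in I}v_i(x_c)\bar r_i.$$
Fix $\kappa>0$ and let $\delta=n^{-\kappa/2}$.

**Lemma 2.** *Each block has a summary of polylog size with the following properties.*

*(i) The summaries of all nodes of a balanced binary tree on the reduced data can be built in polylog time per node.*

*(ii) Given the summary and $f$, one can compute $A(I,f)$ in time $K\cdot$polylog.*

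*(iii) If $A(I,f)\le\delta$ and $x$ is in the cell, the result of running PRx at $x$ through $I$ from $f$ can be computed in time $K\cdot$polylog, with relative error $O(n^{-a-1})$ in every coordinate.*

*Proof.* Run the block from $f$ with complex weights $w_i$ and complex outcomes $\bar y_i+t_i/(8R)$. Let $G(w,t)$ be the final vector divided coordinatewise by $f$. We claim that $G$ is holomorphic and $\|G-\mathbf 1\|_\infty\le1/4$ on
$$\sum_i|w_i|\bar r_i\le1/20,\qquad |t_i|\le1.\tag{4}$$
Suppose the current vector is $(f_kg_k)$ with $|g_k-1|\le1/4$. The next ratio is
$$r_k=\frac{e^{t_i\theta_k/(8R)}\phi(\bar y_i-\theta_k)}{\sum_je^{t_i\theta_j/(8R)}g_jf_j\phi(\bar y_i-\theta_j)}.$$
Each factor $e^{t_i\theta_j/(8R)}g_j$ is within $1/2$ of 1, so $|r_k|\le3\bar r_i$. The update therefore multiplies $g_k$ by a number within $4|w_i|\bar r_i$ of 1. Since $e^{1/5}-1<1/4$, the claim follows by induction.

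Expand $G$ in a power series. A zero weight gives the identity map. Consequently the coefficient of $\prod_{j=1}^sw_{i_j}^{\mu_j}t_{i_j}^{\nu_j}$, where $i_1<\dots<i_s$ and all $\mu_j\ge1$, depends only on $f$ and the word
$$\omega=\big((\mathsf b_j,\mu_j,\nu_j)\big)_{j\le s},$$
in which $\mathsf b_j$ is the bin of $y_{i_j}$. No other monomials occur. Calling this coefficient $\Gamma_\omega(f)$, we obtain at the actual data
$$G=\sum_\omega\Gamma_\omega(f)\Sigma_\omega(I,x),\qquad
\Sigma_\omega(I,x)=\sum_{\substack{i_1<\dots<i_s\text{ in }I\\ y_{i_j}\in\mathsf b_j}}\ \prod_jv_{i_j}(x)^{\mu_j}t_{i_j}^{\nu_j}.\tag{5}$$

Let $D=\lceil2(a+1)/\kappa\rceil$ and $Q=\lceil(a+1)\log_2n\rceil$, and suppose $A(I,f)\le\delta$. We truncate (5) three times.

First, keep only words with $\sum_j\mu_j\le D$. By (3) and (4), $z\mapsto G(zv(x),t)$ is bounded by 2 for $|z|\le1/(40\delta)$. Cauchy's estimate bounds the error by $O(\delta^{D+1})$.

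Second, keep only words with all $\nu_j\le Q$. Cauchy's estimate for a block of $s\le D$ updates gives
$$\|\Gamma_\omega(f)\|_\infty\le2\prod_j(20D\bar r_{i_j})^{\mu_j}.$$
The absolute values of the terms left by the first truncation therefore sum to at most $2^{D+1}\sum_{l\le D}(40D\delta)^l=O(1)$, uniformly on the polydisc in $x$. Because $|t_i|\le1/2$, terms with some $\nu_j>Q$ contribute $O(2^{-Q})$.

Third, replace each $\Sigma_\omega$ by its Taylor polynomial in $(x-x_c)/\varrho$, of degree $Q$ in each coordinate. The remaining sum is $O(1)$ on the polydisc, and the cell lies in the polydisc of half the radius. This error is again $O(2^{-Q})$. The three errors total $O(n^{-a-1})$, and every coordinate of $G$ is at least $3/4$.

The summary consists of these Taylor polynomials. There are polylog words because $D$ is constant. For single observations the polynomials come from truncated series for $\beta_i$ and their partial sums. For adjacent blocks we use
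$$\Sigma_\omega(I\cup I',x)=\sum_{\omega=\omega'\omega''}\Sigma_{\omega'}(I,x)\Sigma_{\omega''}(I',x).$$
This proves (i). The words $(\mathsf b,1,0)$, evaluated at $x_c$, give (ii). Each $\Gamma_\omega(f)$ is found by performing at most $D$ updates on truncated series in at most $2D$ variables, which gives (iii).

These calculations are arithmetic circuits of polylog depth. Their intermediate values, and the reciprocals of their divisors, are at most $\exp(\text{polylog})$. Fixed-point arithmetic with polylog bits thus adds an error below $n^{-a-1}$. The state itself is stored through its logarithms. ∎

**Theorem 1.** *Under assumptions 1–3, for every $\kappa>0$ there is a deterministic algorithm that returns a number within $n^{-a}$ of an $n^{-a}$-score in time $O(Kn^{2-\gamma+\kappa})$.*

*Proof.* Build the trees of Lemma 2 for all cells containing an observation. This takes time $n\cdot$polylog.

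For the target $x_i$, the reduced observations preceding $i$ form $O(\log n)$ nodes, which we process in order. On entering a node $I$ in state $f$, accept it if $A(I,f)\le\delta$. In that case apply Lemma 2(iii) and renormalize. Otherwise reject it and process its children, or perform the update directly if it is a leaf. Fill in the states inside accepted nodes by exact updates, and charge the approximation error to the last step. The result is an $\varepsilon/2$-run on the reduced data.

We claim that every rejected node has $\sum_{l\in I}\min(1,\lambda_l)\ge c\delta$ for a constant $c>0$. We may suppose that this sum is below 1. A step changes $\log f$ by at most $4\lambda_l+\varepsilon$, so the state then stays within a constant factor of its entering value throughout $I$. By (3) and the choice of bins, $\lambda_l\ge c\,v_l(x_c)\bar r_l$. Summing proves the claim.

Nodes at one level are disjoint. By Lemma 1, at most $n^{1-\gamma}\delta^{-1}\cdot$polylog nodes are rejected, and a bound of the same form holds for the nodes visited. Each visit costs $K\cdot$polylog. Finally, evaluate each term of (2) to accuracy $n^{-a-1}$ and sum over the $n$ targets. ∎

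## 4 Scope of the Recursion: Arithmetic with the Mixing Weights

We now show that PRx can be programmed through its outcomes. Fix $\gamma<1$ and a rational grid with $q\ge7$, shifted so that $\theta_0=0$. Constants in this section depend only on $\gamma$ and the grid. Write
$$\ell_k(y)=e^{\theta_ky-\theta_k^2/2},\qquad \bar m=\frac{m_f(y)}{\phi(y)}=\sum_kf_k\ell_k(y),\qquad r_k=\frac{\ell_k(y)}{\bar m}.$$

Let $B$ be large, and let $y_*\asymp\log B$ solve $\ell_q(y_*)=B^5\ell_{q-1}(y_*)$. Choose a constant $c_0\ge10$ with $\ell_q(y_*)\le B^{c_0-1}$. Put $N=B^{c_1}$, where the constant $c_1\ge c_0$ is fixed in Lemma 5.

We will construct $n\le B^{1/16}$ outcomes, with one index $i_*$ serving as the input. The other indices have *reference weights* $\bar v_i=(1+i)^{-\gamma}$ for $i<i_*$ and $\bar v_i=i^{-\gamma}$ for $i>i_*$. The lemmas apply to every $\varepsilon$-run with $\varepsilon\le N^{-2}$ whose weights lie in $[0,2^{-\gamma}]$ and satisfy
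$$|\log(v_i/\bar v_i)|\le\zeta\qquad(i\ne i_*).\tag{6}$$
The input weight $v_*$ is otherwise arbitrary. We set
$$\eta=nB^{-1/8}+\zeta n^{1-\gamma}$$
and assume that $\eta$ is small.

For $k\ge1$ we write $f_k=s_kz_k$. The *scale* $s_k$ is a number maintained by the construction and shared by all runs. The *value* $z_k$ depends on the run. Outcomes are chosen from the scales and reference weights alone. Outcomes and log scales are rounded to accuracy $N^{-3}$, which is absorbed in the errors below.

Call a state *tame* if $f_0\ge1/K$, all $|\log s_k|=O(\log N)$, and all $z_k\in[N^{-1},N]$. The initial state is tame, with $s_k=1/K$ and $z_k=1$.

### 4.1 Moving the Scales

**Lemma 3.** *Let $g_1,\dots,g_q\in[N^{-O(1)},N^{-5}]$. From a tame state one can append outcomes of total reference weight $O(\log N)$, after which $s_k\asymp g_k$ for all $k$. Throughout, each $\log z_k$ stays within $O(\eta)$ of its starting value. One may then idle for any number of steps with the same conclusions on $s_k$ and $z_k$.*

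*Proof.* First repeat a negative outcome of size $O(\log N)$ with $\ell_k\le N^{-3}$ for all $k\ge1$, each time multiplying $s_k$ by $1-\bar v_i$. Exact updates with this outcome do not decrease $f_0$, so $r_k=O(N^{-3})$. Stop when all $s_k\le N^{-5}$.

For a unit vector $e\in\mathbb R^q$, the function $y\mapsto\sum_{k\ge1}e_k\{\ell_k(y)-1\}$ is continuous, is not identically zero, and has mean zero under $\phi$. It is therefore positive somewhere. By compactness there are $c>0$ and a finite set $Y_0\subset\mathbb Q$ such that, for every $e$, this function is at least $c$ at some point of $Y_0$.

With an outcome $y\in Y_0$, update the scales by
$$s_k\leftarrow s_k[1+\bar v_i\{\ell_k(y)-1\}].\tag{7}$$
If a waypoint is at distance at least 1 from $(\log s_k)$, a suitable $y\in Y_0$ reduces the distance by at least $c\bar v_i-O(\bar v_i^2)$. Since $\sum\bar v_i^2<\infty$, a waypoint at bounded distance is approached to within 1 using bounded weight. Follow waypoints spaced at most 1 apart along the segment to $(\log g_k)$. To idle, keep steering toward the last waypoint, using any $y\in Y_0$ when within distance 1 of it.

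While steering, $s_k=O(N^{-5})$, so $\bar m=1+O(N^{-4})$. In both phases a step therefore changes $\log z_k$ by $O(N^{-2}+\zeta\bar v_i)$. These errors sum to $O(\eta)$. ∎

### 4.2 Division by an Outlier

**Lemma 4.** *From a tame state, each of the following rounds can be performed with reference weight $O(\log N)$ and error $O(\eta)$ in every $\log z_l$.*

- *$\mathsf D(k,j)$, for $1\le k\le j\le q$: divide $z_k,\dots,z_q$ by $z_j$.*
- *$\mathsf A$: divide $z_1,\dots,z_q$ by $z_1+z_2$.*

*If the round ends at step $i$, then $1-f_0\le v_i+O(N^{-2})$. The new state is tame provided its values lie in $[N^{-1},N]$.*

*Proof.* Let $J=\{j\}$ for $\mathsf D(k,j)$, and let $k=1$ and $J=\{1,2\}$ for $\mathsf A$. Put $\vartheta=(\theta_{k-1}+\theta_k)/2$. Let $g$ be half the smallest gap in the grid, and define $Y$ by $e^{gY}=N^5$. Use Lemma 3 to arrange
$$s_l\asymp e^{-(\theta_l-\vartheta)Y}\quad(l\in J),\qquad s_l\asymp e^{-\theta_qY}\quad(l\notin J).$$
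Now append one outcome $y=Y+O(1)$, chosen so that $s_l\ell_l(y)$ has a common value $E\asymp e^{\vartheta Y}$ for $l\in J$.

The atoms outside $J$, including atom 0, contribute $O(N)$ to $\bar m$. Those in $J$ contribute at least a constant times $N^4$. Hence
$$\bar m=E\sum_{l\in J}z_l\,\{1+O(N^{-3})\}.$$
It follows that $r_l=O(N^{-4})$ for $l<k$, while $v_ir_l$ is at least a constant times $N^3$ for $l\ge k$. Up to relative error $O(N^{-2}+\zeta)$, the update multiplies $f_l$ by $1-\bar v_i$ in the first case, and by
$$\frac{\bar v_i\ell_l(y)}{E}\cdot\frac1{\sum_{j\in J}z_j}$$
in the second. Absorb the factors $1-\bar v_i$ and $\bar v_i\ell_l(y)/E$ into the scales. The new log scales are $O(\log N)$, with a constant that does not depend on earlier rounds. Finally, $f_0=1-v_i+O(N^{-2})\ge1/5$. ∎

### 4.3 Programs, Input and Tests

Define *registers* $\rho_1=z_1$ and $\rho_k=z_k/z_{k-1}$, so that $z_j=\rho_1\cdots\rho_j$. Each round changes just one register:
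$$\mathsf D(k,j):\ \rho_k\leftarrow\rho_k/z_j,\qquad\qquad \mathsf A:\ \rho_1\leftarrow1/(1+\rho_2).$$
A register can also be multiplied by a known constant, simply by changing the scales.

We use $\rho_1,\rho_2$ as scratch space and call $\rho_3,\dots,\rho_q$ the *variables*. There are at least five of them. An *instruction* assigns to one variable the value $M$, $M+M'$ or $1/(M+M')$. Here $M$ and $M'$ are monomials in the variables, with integer exponents in $[-3,3]$ and coefficients in $[B^{-3},B^3]$.

**Lemma 5.** *For a suitable $c_1$, suppose the state is tame, $\rho_1$ and $\rho_2$ are $1+O(\eta)$, and the variables lie in $[B^{-c_0},B^{c_0}]$. Then any instruction can be carried out in $O(1)$ rounds, with error $O(\eta)$ in the logarithm of every variable. Afterwards $\rho_1$ and $\rho_2$ are again $1+O(\eta)$.*

*Proof.* For $j\ge3$, the following pairs of rounds have the stated effects, apart from overwriting $\rho_1$.

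| Rounds | Effect |
|---|---|
| $\mathsf D(1,1),\ \mathsf D(2,2)$ | $\rho_1\leftarrow1,\ \rho_2\leftarrow1$ |
| $\mathsf D(1,j-1),\ \mathsf D(2,j)$ | $\rho_2\leftarrow\rho_2/\rho_j$ |
| $\mathsf D(1,j),\ \mathsf D(2,j-1)$ | $\rho_2\leftarrow\rho_2\rho_j$ |
| $\mathsf A,\ \mathsf D(2,2)$ | $\rho_2\leftarrow1+\rho_2$ |
| $\mathsf D(1,1),\ \mathsf D(j,j)$ | $\rho_j\leftarrow1/(\rho_2\cdots\rho_{j-1})$ |

Thus we can build $1/M$ or $M(1+M'/M)$ in $\rho_2$. Dividing $\rho_2$ by $\rho_3\cdots\rho_{j-1}$ and applying the last row stores the reciprocal of the built value in $\rho_j$. This gives $M$ and $1/(M+M')$, and a further inversion gives $M+M'$. Finish by resetting the scratch registers.

All intermediate values are $B^{\pm O(c_0)}$, and we choose $c_1$ so that they lie in $[N^{-1},N]$. Each ideal round is $O(1)$-Lipschitz in logarithms, so the total error is $O(\eta)$. ∎

To supply the input, fix $n_0$. Starting from the uniform vector, use Lemma 3 to make all $s_k\ell_k(y_*)=O(N^{-5})$, and idle until at least $n_0$ outcomes have been used. Append $y_*$ as observation $i_*$, leaving the scales unchanged. Since $\bar m=1+O(N^{-4})$, we obtain $z_k=1-v_*+v_*\ell_k(y_*)$ up to relative error $O(\eta)$. To the same accuracy, all registers lie in $[1,B^{c_0-1}]$ and the variable $X:=\rho_q$ equals
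$$\frac{1+t}{1+B^{-5}t},\qquad t=\frac{v_*\ell_q(y_*)}{1-v_*}.\tag{8}$$
Then reset the scratch registers.

It remains to make a variable visible in the likelihood.

**Lemma 6.** *Under the conditions of Lemma 5, any variable $V$ can be subjected to a test of reference weight $O(\log N)$. The test contains a batch of outcomes equal to $\theta_q$, of any prescribed length with reference weight at most 4. There is a constant $c_2>0$ such that:*

*(i) if $V\ge B^{1/8}$, then $\bar m=1+O(B^{-1/8})$ throughout the batch, and the test changes the log variables by $O(\eta)$;*

*(ii) if $V\le B^{-1/8}$, then $\log\bar m\ge c_2$ throughout the batch.*

We call the test *quiet* in case (i) and *triggered* in case (ii). Nothing is claimed about a run after a triggered batch.

*Proof.* Build $V$ in $\rho_2$ and apply $\mathsf D(1,2)$, so that $z_1=1/V$. Move to $s_1\asymp N^{-5}$ and $s_k\asymp N^{-c_3}$ for $k\ge2$. Note that $\ell_k(\theta_q)>1$ for $k\ge1$. As a warm-up, repeat the outcome $\theta_q$, updating the scales by (7), until $s_1\ge1$. Then append the batch, still using (7), and reset the scratch registers. The warm-up and batch have weight $O(\log N)$, independently of $c_3$. For a large constant $c_3$ they keep $s_1=O(1)$ and $s_k\le N^{-5}$ for $k\ge2$.

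In case (i), the mass outside atom 0 is $O(B^{-1/8})$ during the warm-up and batch. So $\bar m=1+O(B^{-1/8})$, and the errors sum to $O(\eta)$ as in Lemma 3.

In case (ii), suppose that $\bar m\le1+c$ throughout the warm-up. Each increment of $\log f_1$ is then at least that of $\log s_1$, less $O\{(c+\zeta)\bar v_i+N^{-2}\}$. At the end,
$$\log f_1\ge\tfrac18\log B-O(c+\zeta)\log N-O(1).$$
For a small constant $c$ this is positive, which is impossible. Thus $\bar m>1+c$ at some time. When the same outcome is repeated, an exact update replaces $\bar m$ by
$$(1-v)\bar m+v\sum_kf_k\ell_k^2/\bar m\ge\bar m.$$
Hence $\bar m\ge(1+c)e^{-n\varepsilon}$ throughout the batch. ∎

A program of $T$ instructions and tests, together with its input, uses reference weight $O(n_0^{1-\gamma}+T\log B)$. Therefore
$$n_0\le n=O\{n_0+(T\log B)^{1/(1-\gamma)}\}.\tag{9}$$
Its outcomes have size and bit length $O(\log B)$, and they can be generated in time $n(\log B)^{O(1)}$.

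## 5 Hardness Results

The strong exponential time hypothesis (SETH; Impagliazzo and Paturi, 2001) states that, for every $c>0$, there is a $k$ such that satisfiability of $k$-CNF formulas on $\nu$ variables cannot be decided in time $O(2^{(1-c)\nu})$. Both reductions below take $B=2^{96\nu}$ with $\nu$ large, and use five program variables $X,U,P,V,G$.

We first describe how to evaluate a clause. Let $h_0(u)=u/3$ and $h_1(u)=1-u/3$. Encode $\alpha\in\{0,1\}^d$ by
$$u(\alpha)=h_{\alpha_1}\circ\dots\circ h_{\alpha_d}(0)\in[0,1].$$
For a clause on $d\le\nu$ Boolean variables, the routine READ consists of the following instructions.

1. Set $U\leftarrow X$ and $P\leftarrow B^{-1/6}$.
2. For $l=1,\dots,d$:
   - if the clause contains Boolean variable $l$ positively, set $P\leftarrow P+B^{-1/2}U$;
   - if it contains that variable negatively, set $P\leftarrow P+B^{1/2}U^{-1}$;
   - set $U\leftarrow1/(U^{-3}+B^{-3}U^3)$, and then $U\leftarrow U+B^{-1}$.
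3. Set $V\leftarrow V+P^{-1}$.

The two instructions on $U$ in step 2 return a number in $[B^{-1},B^{3/2}]$, whatever their input, and together they are 3-Lipschitz in $\log U$. For $u\in[0,1/3]\cup[2/3,1]$, they send $B^u$ to $B^{\min(3u,3-3u)}$ with relative error $O(1/B)$. The map $u\mapsto\min(3u,3-3u)$ inverts both $h_0$ and $h_1$.

Consequently, if $X=B^{u(\alpha)}$, an exact execution gives
$$P\ge\tfrac12B^{1/6}\ \text{ if $\alpha$ satisfies the clause},\qquad P\le2TB^{-1/6}\ \text{ otherwise},\tag{10}$$
where $T$ is the length of the whole program.

**Theorem 2.** *Assume SETH. Fix a rational $\gamma\in(1/2,1)$ and any rational grid with at least eight points. There is a constant $a$ such that, for all $\tau\in[0,1-\gamma)$ and $\kappa>0$, no algorithm running in time $O(n^{2-\gamma-\tau-\kappa})$ always returns a number within $n^\tau$ of an $n^{-a}$-score. This holds for inputs satisfying assumptions 1–3 with $p=1$, $b=1$ and $|y_i|=O(\log n)$. In particular, it applies to approximating $\log L_n$ itself.*

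Taking $\tau=0$ shows that the exponent in Theorem 1 is optimal. For $\gamma=1$ that exponent is already the exponent of the input size.

*Proof.* We may assume $\tau+\kappa<1-\gamma$. Put $\tau'=\tau+\kappa/2$. Given a $k$-CNF formula on $\nu$ variables, let
$$n_0=\lceil2^{\nu/(2-\gamma-\tau')}\rceil,\quad H=\lceil n_0^{\tau'}\rceil,\quad d=\lfloor(1-\tau')\log_2n_0\rfloor,\quad d'=\lfloor(1-\gamma)\log_2n_0\rfloor.$$
Then $d'\le d$ and $2^{\nu-d}\le2n_0^{1-\gamma}$. Call an assignment $\alpha$ to the first $d$ variables *good* if it extends to a satisfying assignment. We check the zero assignment by enumeration, and may assume that it is not good.

*The program.* After the input, perform the following.

1. Set $X\leftarrow B^{-2}X$, and repeat $X\leftarrow X^3$ a total of $4\nu$ times. Set $G\leftarrow B^{-1/6}$.
2. For each assignment to the last $\nu-d$ Boolean variables, set $V\leftarrow B^{-1/6}$. For each clause that this assignment does not satisfy, READ its restriction to the first $d$ variables. Then set $G\leftarrow G+V^{-1}$.
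3. For each $\pi\in\{0,1\}^{d'}$, set $V\leftarrow G^{-1}$ and READ the $d'$ unit clauses $\alpha_l=\pi_l$. Then test $V$ with a batch of length $2^{d-d'}H$.

Each batch has length at most $4n_0^\gamma$, and hence reference weight at most 4. The program has length $T=n_0^{1-\gamma}\operatorname{poly}(\nu)$, so (9) gives $n=n_0\operatorname{poly}(\nu)$. For large $\nu$ we have $T\le n$ and $2^{\nu/2}\le n\le2^\nu$. We can therefore choose $a\ge2$, depending only on $\gamma$ and the grid, with $n^{-a}\le N^{-2}$.

*The covariates.* Give the input observation the covariate $x_*>0$ defined by
$$e^{-x_*^2}\,i_*^{-\gamma}\,\ell_q(y_*)=B^2.$$
Then $1\le x_*=O(\sqrt{\log B})$ and $e^{-x_*^2}\le nB^{-3}$. Put
$$x_\alpha=\frac{3^{-4\nu}u(\alpha)\log B}{2x_*}\le\xi:=3^{-4\nu}\log B.$$
In the batch for $\pi$, give the covariate $x_\alpha$ to $H$ observations for each $\alpha$ with prefix $\pi$. All remaining observations have covariate 0. Rounding the covariates to accuracy $N^{-3}$ does not affect the estimates below.

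*The runs.* For targets in $[0,\xi]$, condition (6) holds with $\zeta\asymp\xi^2+B^{-2}$. At such a target $x$, (8) gives
$$X=B^2\exp\{2x_*x+O(\eta)\}.$$
Thus at $x_\alpha$, step 1 of the program produces $B^{u(\alpha)}$ with log error $O(3^{4\nu}\eta)$.

After that, $X$ is never reassigned and accumulates a further error of $O(T\eta)$. Each READ starts afresh from $X$ and magnifies errors in $U$ by $O(3^d)$. The instructions on $P,V,G$ are 1-Lipschitz in the supremum norm of the logarithms. Until a test is triggered, every log variable therefore differs from its value in the exact execution by
$$O(3^{5\nu}T\eta)=o(n^{-2}).\tag{11}$$
For the last equality, use $T\le n\le2^\nu$ to get
$$n^23^{5\nu}T\eta=O\{(3888/4096)^\nu+(16/27)^\nu\nu^2\}.$$
The variables of the exact execution lie in $[B^{-6},B^6]$, so the range condition of Lemma 5 holds inductively.

By (10), in step 2 we have $V\le2TB^{-1/6}$ if the combined assignment satisfies the formula, and $V\ge B^{1/6}/(2T)$ otherwise. Hence $G\ge B^{1/6}/(2T)$ if $\alpha$ is good, and $G\le2T^2B^{-1/6}$ otherwise. In step 3, $V\le4TB^{-1/6}$ if $\alpha$ is good and has prefix $\pi$. In every other case, $V\ge B^{1/6}/(2T^2)$.

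Since $B^{1/24}\ge8T^2$, the run at $x_\alpha$ finds all tests before its own batch quiet. Its own test is triggered if $\alpha$ is good and quiet otherwise. The target 0 encodes the zero assignment, so all its tests are quiet.

*The score.* By (11) and the Lipschitz bounds in Lemma 5, any two $n^{-a}$-runs at 0 agree at all times in $\log f_1,\dots,\log f_q$ to within $o(n^{-2})$. The same holds for $\log f_0$, because $f_0$ is bounded away from zero. A single direct run thus determines, to within $o(1)$, the total contribution of the observations other than the input and the batches.

At the target $x_*$, all weights before $i_*$ are at most $B^{-2}$. Since $r_k\le1/f_k$, that run stays uniform up to relative error $o(1)$. The input's contribution is therefore also known to within $o(1)$.

Let $\Lambda$ be the sum of these contributions, plus $\log\phi(\theta_q)$ for each batch observation. It is computable in time $n\operatorname{poly}(\nu)$. By Lemma 6, every $n^{-a}$-score equals $\Lambda+o(1)$ if the formula is unsatisfiable. If it is satisfiable, every such score is at least $\Lambda+c_2H-o(1)$.

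As $H/n^\tau\to\infty$, the supposed algorithm would decide satisfiability in time
$$n_0^{2-\gamma-\tau-\kappa}\operatorname{poly}(\nu)=O(2^{(1-c)\nu}),$$
with $c>0$ independent of $k$. This contradicts SETH. ∎

In this reduction the target covariate carries the assignment. The bandwidth can carry it instead. Write $L_n(b)$ for the exact PRMLx at bandwidth $b$.

**Theorem 3.** *Fix $\gamma$ and the grid as in Theorem 2, and fix $\kappa>0$. It is NP-hard to approximate $\sup_{b\ge0}\log L_n(b)$ to within $\sqrt n$, even with a single binary covariate and $|y_i|\le n^\kappa$. It is also NP-hard to find a bandwidth whose log score is within $\sqrt n$ of the supremum.*

*Proof.* Given a 3-CNF formula on $d=\nu$ variables, use the following program.

1. Set $X\leftarrow B^{-2}X$ and $V\leftarrow B^{-1/6}+B^{-3/2}X$.
2. READ every clause.
3. Set $V\leftarrow B^{1/4}V^3$, and test $V$ with a batch of length $\lceil n_0^\gamma\rceil$. End the data with this batch.

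Here $T=\operatorname{poly}(\nu)$. Take $n_0=\lceil(T\log B)^{1/(1-\gamma)}+\nu^{2/\kappa}\rceil$. By (9), $n\asymp n_0$ is polynomial in $\nu$, and $|y_i|\le n^\kappa$ for large $\nu$.

Give the input observation covariate 1 and all others covariate 0. At the target 0,
$$v_*=e^{-b}(i_*+e^{-b})^{-\gamma},$$
and (6) holds with $\zeta=e^{-b}/n_0$. Hence $T\eta=O(n^{1-2\gamma})=o(1)$, uniformly in $b$. The value (8) lies in $[1,B^5]$, and READ returns $U$ to $[B^{-1},B^{3/2}]$ at each pass. All five variables thus stay in the range required by Lemma 5, for every $b$.

Suppose the formula is unsatisfiable. We show that the test is quiet for every $b$. If (8) is at least $B^4$, then $V$ is at least a constant times $B^{1/2}$ after steps 1 and 2, which suffices.

Otherwise $t\le2B^4$, so $v_*\le2/B$ and $\zeta=O(1/B)$. Then $3^\nu T\eta=o(1)$, and the values of $\log U$ at pass $l$ of different READ calls agree to within $o(1)$. Set $\alpha_l=1$ exactly when $U\ge B^{1/2}$ at the start of pass $l$ of the first call. Some clause is violated by $\alpha$, and each of its literals adds at most 2 to $P$. Hence $V\ge1/8$ after step 2, and the test is again quiet.

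Suppose instead that $\alpha$ satisfies the formula. As $b$ varies, (8) covers $[B^2,B^3]$ by continuity. Choose $b$ so that it equals $B^{2+u(\alpha)}$. As before, $3^\nu T\eta=o(1)$. By (10), $V=O(TB^{-1/6})$ after step 2, so the test is triggered.

The terms of (2) before $i_*$ do not depend on $b$. We may therefore write
$$\log L_n(b)=\Lambda+\sum_{i\ge i_*}\log\bar m_i,$$
where $\bar m_i$ is the $i$th predictive density divided by $\phi(y_i)$, and $\Lambda$ is computable in polynomial time. The input and the $O(T)$ outliers from Lemma 4 each contribute between 0 and $O(\log B)$.

When the test is quiet, every other term has $\bar m_i\le1+O(B^{-1/8})$. The sum is then at most $O(T\log B)=O(n^{1-\gamma})$.

When it is triggered, Lemma 4 and the proof of Lemma 3 give $\bar m_i\ge f_0\ge1-O(n^{-\gamma})$ between the input and the warm-up. During the warm-up, $\bar m_i\ge1$. The sum is therefore at least $c_2n_0^\gamma-O(n^{1-\gamma})$.

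Since $\gamma>1/2$, the gap between the two cases is of larger order than $\sqrt n$. This proves the first assertion. The second follows because $\log L_n(b)$ can be evaluated in polynomial time at a given $b$. ∎

## 6 Discussion

The decay exponent of the PRx weights has a computational meaning as well as a statistical one. The total weight limits how much a run can change, and up to logarithmic factors all of it can be spent on computation. For the Gaussian grid model of Theorem 1, the worst-case exponent of PRMLx evaluation is therefore $2-\gamma$, assuming SETH. It is $4/3$ at the default choice, and evaluation is almost linear at $\gamma=1$.

This answers the question of Lin and Tokdar (2026a) in the worst case. The quadratic cost can be avoided without subsampling. For $\gamma<1$ and under SETH, however, no nearest-neighbor or other scheme can be both nearly linear and accurate on all inputs. Efficient global tuning of the bandwidth is ruled out as well, unless P = NP.

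The results have limits. Theorem 1 controls backward error, so its output is close to the exact score only when the recursion is well conditioned, as with the direct method. Its logarithmic factors are large, and we make no claim about practical running times.

The hard instances have a prescribed order and contain outcomes outside the range of a fixed grid. They do not cover a grid chosen to span the data, as in the experiments of Lin and Tokdar (2026a), although Theorem 1 does cover that choice. Whether nearly linear evaluation is possible for $\gamma<1$ with independent or randomly permuted observations remains open.
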